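# Sharp Thresholds for the Distributed Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the `k-grad` and `n+k-1-grad` bootstraps of Yu, Chao and Cheng (2020) give valid simultaneous confidence intervals for $d$ parameters, using $k$ machines, $n$ observations per machine and $\tau$ rounds of communication. In the linear model, `n+k-1-grad` is valid if and only if $k(d/n)^\tau\log d\to0$. For `k-grad`, the exact additional condition is $k\gg\log^2d$, where $k\gg d^3$ was previously required. For generalized linear models, we lower the required local sample size from $d^4$ to $d^{3/2}$ and the total sample size from $d^5$ to $d^2$, and we reduce the number of rounds. Counterexamples show that both exponents are optimal, and that the number of rounds is optimal for $n\ge d^2$, apart from boundary cases.

## 1 Introduction

### 1.1 Background

When data are spread over many machines, an ordinary bootstrap needs fresh communication for every replicate. Yu et al. (2020) avoid this cost. Their master node takes $\tau$ approximate Newton steps and then resamples the gradients that it received in the last step.

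Their guarantees require large powers of the dimension. For instance, the theory for `k-grad` asks for $k\gg d^3$, which is over a million machines at $d=100$. It was not known which of these requirements belong to the method and which to its analysis.

### 1.2 Our Contributions

We study the same algorithm and prove upper and lower bounds.

- **Linear model.** Under the original assumptions, we give necessary and sufficient conditions on $k$ and $\tau$, including the logarithmic factors. The two bootstraps turn out to need the same number of rounds.
- **Generalized linear models (GLMs).** We obtain the optimal sample size exponents for bounded covariates and remove the earlier moment condition. For sub-Gaussian covariates, any local exponent above one suffices.
- **Few machines.** Normalizing the multipliers of `k-grad` replaces $k\gg\log^2d$ by $k\to\infty$, with no extra communication.

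### 1.3 Related Works

The closest results are Theorems 3.1, 3.2, 3.6 and 3.7 of Yu et al. (2020). Yu et al. (2022) extend them to sparse models, where `k-grad` needs more machines than the cube of the sparsity. Neither paper proves a converse. Other resampling schemes for massive or federated data appear in Kleiner et al. (2014), Sengupta et al. (2016) and Levin et al. (2026).

The Newton iteration is due to Jordan et al. (2019); see also Shamir et al. (2014). Euclidean contraction at a rate near $\sqrt{d/n}$ is known for closely related iterations with sub-Gaussian designs (Fan et al., 2023). The condition $N\gg d^2$ is familiar in centralized inference (Portnoy, 1988; He and Shao, 2000; Choudhury and Das, 2026).

We use the central limit theorem of Chernozhukov et al. (2017). Instead of estimating the bootstrap covariance entrywise, we use the two-copy argument of Hoeffding (1952), in the spirit of Diaconis and Freedman (1984). Multipliers on a sphere appear, for another problem, in Giessing and Fan (2023). Our GLM counterexamples build on the incidental parameter effect of Neyman and Scott (1948).

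### 1.4 Notations

Limits are taken as $d\to\infty$, with $\tau\ge1$ fixed and
$$\log n/\log d\to\gamma_n\in(1,\infty),\qquad \log k/\log d\to\gamma_k\in[0,\infty).$$
For $\gamma_n<1$ the local Hessian is singular and the algorithm is undefined.

We write $\|\cdot\|$ for the Euclidean and operator norms. Constants $c,C>0$ do not depend on $d$ and may change between occurrences. "Whp" means with probability tending to one. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le d^\kappa B$ whp for every $\kappa>0$. A bound with free indices holds simultaneously over them.

## 2 Methodology

Let $Z_i=(x_i,y_i)$, $i\le N=nk$, be i.i.d. The loss is $\mathcal L(\theta;Z)=g(y,x^\top\theta)$, where $g$ is convex and twice differentiable in its second argument. Primes denote derivatives in that argument. The target $\theta^*\in\mathbb R^d$ minimizes $\mathcal L^*(\theta)=\mathbb E\mathcal L(\theta;Z)$.

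### 2.1 Distributed Data Processing

Machine $j$ holds a block $I_j$ of $n$ observations, with average loss $\mathcal L_j$. Machine 1 is the master. The centralized estimator $\hat\theta$ minimizes $\mathcal L_N=k^{-1}\sum_j\mathcal L_j$.

### 2.2 Distributed Bootstrap Algorithms

Given a point $\bar\theta$, put
$$\mathbf g_j=\nabla\mathcal L_j(\bar\theta),\quad \bar{\mathbf g}=\frac1k\sum_j\mathbf g_j,\quad \mathbf g_{i1}=\nabla\mathcal L(\bar\theta;Z_i)\ \ (i\in I_1),\quad \tilde\Theta=\nabla^2\mathcal L_1(\bar\theta)^{-1}.$$
With independent standard normal multipliers, the `k-grad` and `n+k-1-grad` statistics are
$$\overline W=\Big\|\frac{\tilde\Theta}{\sqrt k}\sum_{j=1}^k\epsilon_j\sqrt n(\mathbf g_j-\bar{\mathbf g})\Big\|_\infty,$$
$$\widetilde W=\Big\|\frac{\tilde\Theta}{\sqrt{n+k-1}}\Big\{\sum_{i\in I_1}\epsilon_{i1}(\mathbf g_{i1}-\bar{\mathbf g})+\sum_{j=2}^k\epsilon_j\sqrt n(\mathbf g_j-\bar{\mathbf g})\Big\}\Big\|_\infty .$$
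We also consider *normalized* `k-grad`, which divides $\overline W$ by $\{k^{-1}\sum_j(\epsilon_j-\bar\epsilon)^2\}^{1/2}$, where $\bar\epsilon=k^{-1}\sum_j\epsilon_j$.

For any of these statistics $W$, let $c_W(\alpha)$ be its $\alpha$-quantile under $P_\epsilon$, the law of the multipliers given the data.

### 2.3 CSL Estimator

The communication-efficient surrogate likelihood (CSL) iterates are
$$\tilde\theta^{(0)}=\arg\min\mathcal L_1,\qquad \tilde\theta^{(t+1)}=\tilde\theta^{(t)}-\nabla^2\mathcal L_1(\tilde\theta^{(t)})^{-1}\nabla\mathcal L_N(\tilde\theta^{(t)}).$$
The bootstrap uses $\bar\theta=\tilde\theta^{(\tau-1)}$, and the reported intervals are $\tilde\theta^{(\tau)}_l\pm c_W(\alpha)/\sqrt N$. Set
$$T=\sqrt N\|\tilde\theta^{(\tau)}-\theta^*\|_\infty,\qquad \hat T=\sqrt N\|\hat\theta-\theta^*\|_\infty .$$
We call a method **valid** if
$$\sup_{\alpha\in(0,1)}|P(T\le c_W(\alpha))-\alpha|\to0$$
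and the same holds for $\hat T$. This is the conclusion of the four theorems of Yu et al. (2020).

## 3 Theoretical Results

### 3.1 An Overview

The table compares the requirements on $n$ and $k$. The GLM rows concern bounded covariates.

| Model and method | Yu et al. (2020) | This paper |
|---|---|---|
| Linear, `k-grad` | $\gamma_n>1,\ \gamma_k>3$ | $\gamma_n>1,\ k\gg\log^2d$ |
| Linear, `n+k-1-grad` | $\gamma_n>1,\ \gamma_n\vee\gamma_k>3,\ \gamma_n+\gamma_k>4$ | $\gamma_n>1$ |
| GLM, `k-grad` | $\gamma_n>4,\ \gamma_k>3$ | $\gamma_n>3/2,\ \gamma_n+\gamma_k>2,\ k\gg\log^2d$ |
| GLM, `n+k-1-grad` | $\gamma_n>4,\ \gamma_n+\gamma_k>5$ | $\gamma_n>3/2,\ \gamma_n+\gamma_k>2$ |

Each earlier theorem requires at least $1+\lfloor(\gamma_k+1)/(\gamma_n-1)\rfloor$ rounds. Wherever it applies, we require at most that many. For example, in a GLM with $(\gamma_n,\gamma_k)=(4.1,1)$, the requirement for `n+k-1-grad` falls from five rounds to one.

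### 3.2 Linear Model

Let $y=x^\top\theta^*+e$ and $g(a,b)=(a-b)^2/2$. The assumptions are those of Yu et al. (2020).

- **(A1)** $\sup_{\|v\|\le1}\mathbb E\exp\{(v^\top x)^2/L^2\}\le C$ for a constant $L$, and $\Sigma=\mathbb Exx^\top$ satisfies $\lambda_{\min}(\Sigma)\ge c$.
- **(A2)** The noise $e$ is independent of $x$ and centered, with bounded sub-Gaussian norm and constant variance $\sigma^2>0$.

**Theorem 3.1 (linear model).** *Assume (A1), (A2), $\gamma_n>1$ and*
$$k\,(d/n)^\tau\log d\to0.\tag{3.1}$$
*Then:*

1. *`n+k-1-grad` is valid;*
2. *`k-grad` is valid if $k/\log^2d\to\infty$;*
3. *normalized `k-grad` is valid if $k\to\infty$.*

**Theorem 3.2 (converse, linear model).** *Let $\gamma_n>1$, $x\sim\mathcal N(0,I_d)$ and $e\sim\mathcal N(0,1)$. If (3.1) fails, none of the three methods is valid. If $k/\log^2d\not\to\infty$, then `k-grad` is not valid. In each case $P(T\le c_W(\alpha))\not\to\alpha$ for some fixed $\alpha$.*

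**Remark 3.3.** For $n=d^{\gamma_n}$ and $k=d^{\gamma_k}$, the exact minimal number of rounds is therefore
$$1+\Big\lfloor\frac{\gamma_k}{\gamma_n-1}\Big\rfloor .$$
In particular, `k-grad` is valid after one round when $0<\gamma_k<\gamma_n-1$. The bounds of Yu et al. (2020) had suggested that it always needs two.

### 3.3 Generalized Linear Model

Below, $a$ ranges over the possible responses.

- **(B1)** For constants $\Delta,\Delta'>0$, we have $|x^\top\theta^*|\le\Delta'$ almost surely. On $|b|\le\Delta+\Delta'$, the functions $g'(a,b)$ and $g''(a,b)$ are bounded by $C$, and $g''(a,\cdot)$ is 1-Lipschitz.
- **(B2)** $\|x\|_\infty\le C$ and $\lambda_{\max}(\mathbb Exx^\top)\le C$.
- **(B3)** The eigenvalues of $\nabla^2\mathcal L^*(\theta^*)$ and $\operatorname{cov}\{\nabla\mathcal L(\theta^*;Z)\}$ lie in $[c,C]$.

Yu et al. (2020) also assume a third derivative and a moment condition, their (B4), on $\nabla^2\mathcal L^*(\theta^*)^{-1}\nabla\mathcal L(\theta^*;Z)$. We need neither.

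The eigenvalue bound in (B2) is our only addition to their list. It follows from (B3) whenever $g''(y,x^\top\theta^*)\ge c$. Under (B1), this is automatic for logistic regression.

The following condition may replace (B1) and (B2). It allows, for example, logistic regression with Gaussian covariates.

- **(S)** (A1) holds, $g'$ and $g''$ are bounded by $C$, and $g''(a,\cdot)$ is 1-Lipschitz on $\mathbb R$.

**Theorem 3.4 (GLM).** *Assume $\gamma_n+\gamma_k>2$ and one of the following:*

*(a) (B1)–(B3) hold and $\gamma_n>3/2$;*

*(b) (S) and (B3) hold and $\gamma_n>1$.*

*Let $\tau_1=\lceil\log_2\frac{\gamma_n-1}{2\gamma_n-3}\rceil$ in case (a) with $\gamma_n<2$, and $\tau_1=0$ otherwise. If*
$$\tau\ge\tau_{\min}:=1+\Big\lfloor\frac{\gamma_k+1}{\gamma_n-1}\Big\rfloor+\tau_1,$$
*then conclusions 1–3 of Theorem 3.1 hold.*

**Theorem 3.5 (converse, GLM).** *Let $\gamma_n>1$, and let $d$ run through the powers of 4. Suppose that one of the following holds:*

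*(i) $\gamma_n+\gamma_k>2$ and $\tau<(\gamma_k+1)/(\gamma_n-1)$;*

*(ii) $\gamma_n+\gamma_k>2$ and $\gamma_n<3/2$;*

*(iii) $\gamma_n+\gamma_k<2$ and $\tau\ge(\gamma_k+1)/(\gamma_n-1)$.*

*Then there is a sequence of models in which both `k-grad` and `n+k-1-grad` satisfy*
$$P(T\le c_W(\alpha))\to0\quad\text{for every }\alpha\in(0,1).$$
*These models satisfy (B1)–(B3) and all the GLM assumptions of Yu et al. (2020), with constants independent of $d$. In case (iii) the model is a correctly specified logistic regression.*

**Remark 3.6.** By (ii) and (iii), no fixed number of rounds allows the exponents $3/2$ and $2$ in Theorem 3.4(a) to be lowered. By (i), its $\tau_{\min}$ is exact when $\gamma_n\ge2$ and $(\gamma_k+1)/(\gamma_n-1)$ is not an integer.

## 4 Discussion

In the linear model, Theorems 3.1 and 3.2 settle validity completely for the two original methods when $\gamma_n>1$. For GLMs, we leave open the boundary values of the exponents, the exact size of $\tau_1$ when $3/2<\gamma_n<2$, and a converse under (S).

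Our lower bounds concern the algorithm of Section 2. They do not exclude better protocols, so they do not answer the minimax question in Remark 9 of Yu et al. (2022).

## References

- Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Choudhury, M. and Das, D. (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
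- Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. *JASA* 118.
- Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM* 21.
- Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.
- He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.
- Kleiner, A., Talwalkar, A., Sarkar, P. and Jordan, M. I. (2014). A scalable bootstrap for massive data. *JRSS B* 76.
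- Levin, I., Shuklin, M., Moulines, E., Mangold, P. and Samsonov, S. (2026). Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv:2605.19629.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.
- Sengupta, S., Volgushev, S. and Shao, X. (2016). A subsampled double bootstrap for massive data. *JASA* 111.
- Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
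- Yu, Y., Chao, S.-K. and Cheng, G. (2020). Simultaneous inference for massive data: distributed bootstrap. *ICML*, PMLR 119. arXiv:2002.08443.
- Yu, Y., Chao, S.-K. and Cheng, G. (2022). Distributed bootstrap for simultaneous inference under high dimensionality. *JMLR* 23. arXiv:2102.10080.

## A Proofs of Main Results

The index $j=N$ refers to the pooled sample, with $I_N=\{1,\dots,N\}$. For $j\in\{1,\dots,k,N\}$, put
$$n_j=|I_j|,\quad r_j=\sqrt{d/n_j},\quad \hat\Sigma_j=\frac1{n_j}\sum_{i\in I_j}x_ix_i^\top,\quad s_j=\nabla\mathcal L_j(\theta^*),\quad H_j=\nabla^2\mathcal L_j(\theta^*).$$
We also write
$$r=\sqrt{d/n},\quad \rho=\gamma_n-1,\quad \omega=kr^{2\tau},\quad H=\nabla^2\mathcal L^*(\theta^*),\quad\Theta=H^{-1},$$
$$u_j=-\Theta s_j,\quad \hat\delta=\hat\theta-\theta^*,\quad\bar\delta=\bar\theta-\theta^*,\quad g_i'=g'(y_i,x_i^\top\theta^*),\quad \mathbf h_i=-\Theta x_ig_i'.$$
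The eigenvalues of $\Omega=\operatorname{cov}(\mathbf h_i)$ lie in $[c,C]$. Let $F$ be the distribution function of $\|G\|_\infty$, where $G\sim\mathcal N(0,\Omega)$. We write $A\approx F$ if $\sup_t|P(A\le t)-F(t)|\to0$. We write $A\approx_\epsilon F$ if this holds in probability with $P_\epsilon$ in place of $P$.

For a data-dependent vector $\mu$, chosen in each application, define
$$D_j=\sqrt n\{\tilde\Theta(\mathbf g_j-\mu)-\Theta s_j\},\qquad D^2=\frac1k\sum_{j=1}^k\|D_j\|_\infty^2,$$
$$D'^2=\max_l\frac1n\sum_{i\in I_1}\{\tilde\Theta(\mathbf g_{i1}-\bar{\mathbf g})-\Theta x_ig_i'\}_l^2 .$$

**Proof of Theorem 3.1.** Lemma C.1 gives $T\approx F$ and $\hat T\approx F$. Lemma D.2 gives $D+D'\prec r$. Apply Lemma B.3(a). ∎

**Proof of Theorem 3.2.** Here $\Omega=I_d$. Put $a_d=\sqrt{2\log d}$. The classical limit for normal maxima gives $b_d\sim a_d$ with $F(b_d+t/a_d)\to\Lambda(t)=\exp(-e^{-t})$.

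*Too few rounds.* Pass to a subsequence with $\omega\log d\ge c$. Then $k\ge d^c$, so Lemmas D.2 and B.3(a) give $W\approx_\epsilon F$ for all three methods. Hence $c_W(1/2)\le t_d$ whp, for some deterministic $t_d\sim a_d$ with $F(t_d)\to1/2$.

Let $X$, $M$ and $\Gamma$ be as in Lemma C.1. As the noise is Gaussian, that lemma gives
$$\sqrt N(\tilde\theta^{(\tau)}-\theta^*)=\hat\Sigma_N^{-1/2}U+V.$$
Here $V\mid X\sim\mathcal N(0,\Gamma)$, and $U\sim\mathcal N(0,I_d)$ is independent of $(X,V)$. We have $\|(\hat\Sigma_N^{-1/2}-I)U\|_\infty\prec r_N$. Lemma E.1(b), applied given $V$, therefore yields
$$P(T\le t_d)=P(\|U+V\|_\infty\le t_d)+o(1).\tag{A.1}$$

The squared Frobenius norm $\Xi=\|\hat\Sigma_1-\hat\Sigma_N\|_F^2$ has mean $(d^2+d)(1/n-1/N)\ge dr^2/2$. It is a polynomial of degree four in Gaussian variables, so $\mathbb E\Xi^2\le C(\mathbb E\Xi)^2$ by hypercontractivity. The Paley–Zygmund inequality gives $P(\Xi\ge dr^2/4)\ge c$.

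The eigenvalues $\lambda_l$ of $M$ are those of the symmetric matrix $\hat\Sigma_1^{-1/2}(\hat\Sigma_1-\hat\Sigma_N)\hat\Sigma_1^{-1/2}$. Thus $\sum_l\lambda_l^2\ge\Xi/2$ whp. By the inequalities of Schur and Jensen, with probability at least $c$,
$$\operatorname{tr}\Gamma\ge\frac k2\|M^\tau\|_F^2\ge\frac k2\sum_l\lambda_l^{2\tau}\ge\frac{kd}2\Big(\frac1d\sum_l\lambda_l^2\Big)^\tau\ge cd\omega,\qquad\|\Gamma\|\le C\omega .$$
On this event, at least $cd$ diagonal entries of $\Gamma$ exceed $c\omega$. The number of $l$ with $|V_l|\ge c/\sqrt{\log d}$ then has conditional mean at least $cd$. As this number is at most $d$, it is at least $c'd$ on an event $\mathcal A$ with $P(\mathcal A)\ge c'>0$.

The function $p(v)=P(|U_1+v|>t_d)$ increases in $|v|$, and $d\,p(0)\to\log2$. With $\phi$ the normal density,
$$p(v)=\int_{t_d}^\infty2\phi(z)e^{-v^2/2}\cosh(zv)\,dz\ge p(0)e^{-v^2/2}\cosh(t_dv).$$
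At $v=c/\sqrt{\log d}$, the factor multiplying $p(0)$ tends to a constant larger than one. Hence
$$P(\|U+V\|_\infty\le t_d\mid V)\le\exp\Big\{-\sum_lp(V_l)\Big\}$$
is always at most $1/2+o(1)$, and is at most $2^{-1-c}+o(1)$ on $\mathcal A$. By (A.1), $\limsup P(T\le c_W(1/2))<1/2$.

*Too few machines.* If $k=1$ then $\overline W=0$, so assume $k\ge2$. Pass to a subsequence on which $\log d/\sqrt k\to s\in(0,\infty]$, and $k$ is constant or diverges. Condition (3.1) then holds, so $a_d(T-b_d)$ converges in law to $\Lambda$. With $R$ and $Y$ as in Appendix B, Lemmas B.1, B.2 and D.2 give
$$a_d(\overline W-b_d)=a_d(Y-b_d)+\{2+o_P(1)\}(R-1)\log d+o_P(1).$$
The first term on the right is $O_P(1)$.

Suppose $s=\infty$. Then $|R-1|\log d\to\infty$ in probability. For every $t$, it follows that $P_\epsilon\{a_d(\overline W-b_d)\le t\}$ tends in probability to $\lim P(R<1)>0$. For $\alpha$ below this limit, the coverage tends to zero.

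Suppose $s<\infty$. Then $Y\approx_\epsilon F$ and $\sqrt k(R-1)\Rightarrow\mathcal N(0,1/2)$. Given the data, $R$ and $Y$ are independent. So the conditional law of $a_d(\overline W-b_d)$ converges in probability to $\Lambda*\mathcal N(0,2s^2)$. This law has a larger variance than $\Lambda$, and both distribution functions are continuous and strictly increasing. Some quantile therefore differs, and the coverage at that level has the wrong limit. ∎

**Proof of Theorem 3.4.** We use the notation of Lemmas C.3 and E.3. In case (b), every increment $a_{t+1}-a_t$ equals $\rho$. In case (a), an increment is smaller than $\rho$ only while $a_t-1=2^{t-1}(2\rho-1)<\rho$, which happens for $\tau_1$ values of $t$. In both cases,
$$a_\tau\ge(\tau+1-\tau_1)\rho>\gamma_n+\gamma_k .$$
Lemma C.3 then gives $\sqrt N\|\tilde\theta^{(\tau)}-\hat\theta\|\prec\sqrt N\mathcal E_{\tau-1}\prec d^{-c}$. Lemma C.2 gives $\sqrt N\|\hat\delta-u_N\|\prec d/\sqrt N\prec d^{-c}$. By Lemma B.1, $T\approx F$ and $\hat T\approx F$.

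Since $\bar\delta=\hat\delta+v_{\tau-1}$,
$$\sqrt n\{r\|\bar\delta\|+Q(\bar\delta)\}\prec\sqrt n\,(rr_N+\mathcal E_{\tau-1})\prec d^{-c}.$$
In particular $\sqrt d\|\bar\delta\|\prec d^{-c}$, and so $\max_i|x_i^\top\bar\delta|\prec d^{-c}$. Take $\mu=H\bar\delta$. By (E.3) and (E.5),
$$\|\tilde\Theta-\Theta\|+\sqrt n\|\mathbf g_j-s_j-\mu\|\prec d^{-c}.$$
Lemmas D.1 and D.3 give $D+D'\prec d^{-c}$. Apply Lemma B.3(a). ∎

**Proof of Theorem 3.5.** Let $d=4^q$, and let $z_1,\dots,z_d$ be the rows of $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes q}$. They are orthogonal sign vectors with $\sum_mz_m=\sqrt d\,\mathbf 1$. In cases (i) and (iii), we change the signs of rows so that every first coordinate is 1. The coordinates $\eta_m=z_m^\top(\theta-\theta^*)$ satisfy
$$\theta-\theta^*=\frac1d\sum_m\eta_mz_m,\qquad\|\theta-\theta^*\|\le\max_m|\eta_m|.$$
Newton steps are invariant under this change of coordinates.

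Each model has $x_i=z_{J_i}$ for a uniform label $J_i$, and an independent bounded centered variable $\xi_i$. We use the normalized counts $p_{mj}$ and sums $S_{mj}$ of Lemma E.4.

In each model, $g$ is smooth and convex with $|g'''|\le1$. The matrices in (B3) are multiples of $I_d$ of constant order, $\lambda_{\max}(\mathbb Exx^\top)\le2$, and $\|\mathbf h_i\|_\infty\le C$. So all the stated assumptions hold. The calculations below also show that $\|\tilde\Theta\|$ and $\max_i|x_i^\top\bar\theta|$ are bounded whp. Lemma D.1 then gives $D'\prec1$.

In cases (i) and (iii), $J_i$ is uniform on $\{1,\dots,d\}$ and the problem separates over $m$. Let $\Phi_{mj}(\eta_m)=d\,\partial\mathcal L_j/\partial\eta_m$, let $\hat\eta_m$ be the zero of $\Phi_{mN}$, and put $v_{m,t}=\eta_m^{(t)}-\hat\eta_m$. Then
$$v_{m,t+1}=v_{m,t}\,\frac{\Phi_{m1}'(\eta_m^{(t)})-\int_0^1\Phi_{mN}'(\hat\eta_m+sv_{m,t})\,ds}{\Phi_{m1}'(\eta_m^{(t)})}.\tag{A.2}$$

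*Case (i).* The hypotheses force $\gamma_k>0$, so $r_N\prec d^{-c}r$. Let $y=\xi$ be a uniform sign, and take
$$g'(y,b)=f(b)+y(1+b/2),\qquad f(b)=b+\tfrac12b\sqrt{b^2+N^{-2}}.$$
Then $\theta^*=0$, $f'\ge1$, $|f''|\le1$ and $f'(b)=1+|b|+O(1/N)$. Also $\Phi_{mj}(b)=p_{mj}f(b)+S_{mj}(1+b/2)$.

It follows that $\eta_m^{(0)}=-S_{m1}+O_\prec(r^2)$ and $\hat\eta_m=-S_{mN}+O_\prec(r_N^2)$. Put $V_m=p_{m1}-1+S_{m1}/2$. For $b\prec r$,
$$\Phi'_{m1}(b)=1+V_m+|b|+O_\prec(r^2),\qquad\Phi'_{mN}(b)=1+|b|+O_\prec(r_N).$$
Up to $O_\prec(d^{-c}r)$, the ratio in (A.2) is thus $V_m+|S_{m1}|/2$ for $t=0$, and $V_m$ for $t\ge1$. Therefore
$$v_{m,\tau}=-S_{m1}(V_m+|S_{m1}|/2)V_m^{\tau-1}+O_\prec(d^{-c}r^{\tau+1}).$$
Let $U_1,U_2$ be independent standard normals and $V=U_1+U_2/2$. By Lemma E.4,
$$\frac{\tilde\theta_1^{(\tau)}-\hat\theta_1}{r^{\tau+1}}=\frac1{d\,r^{\tau+1}}\sum_mv_{m,\tau}\ \xrightarrow{P}\ -\mathbb E[U_2V^\tau]-\tfrac12\mathbb E\big[U_2|U_2|V^{\tau-1}\big].$$
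The function $u\mapsto\mathbb E[V^\ell\mid U_2=u]$ is even for even $\ell$. For odd $\ell$ it is odd and strictly increasing. So one of the two expectations is positive and the other is zero.

Moreover, $\hat\theta_1=-N^{-1}\sum_i\xi_i+O_\prec(r_N^2)\prec N^{-1/2}$, while $\sqrt Nr^{\tau+1}\ge d^c$ by hypothesis. Hence $T\ge c\sqrt Nr^{\tau+1}$ whp.

For the quantile, note that $\max_m|\eta_m^{(\tau-1)}|\prec r_N+r^\tau$. With $\mu=H\bar\delta$, (E.2) and (E.5) give $\|\mathbf g_j-s_j-\mu\|\prec r\|\bar\delta\|$. Lemmas D.3 and B.3(b) then give $c_W(\alpha)\prec1+\sqrt n\,r^{\tau+1}$. As $\gamma_k>0$, this is smaller than $T$ by a power of $d$.

*Case (ii).* By case (i), we may assume $\tau\rho\ge\gamma_k+1$. Here $\gamma_k>1/2$. Add the covariate value $z_0=\mathbf 1$, let $J$ be uniform on $\{0,\dots,d\}$, and put $y=\xi\,1\{J\ne0\}$ for a uniform sign $\xi$.

Fix a smooth, odd, nondecreasing function $\psi_0$ that vanishes near zero and equals 1 on $[1/2,\infty)$. Set
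$$K=\|\psi_0''\|_\infty,\qquad\psi(b)=K\psi_0(b/K),\qquad\lambda=2Kn/d^{3/2}\to0,$$
and define
$$g'(\pm1,b)=b\pm(1+\lambda b),\qquad g'(0,b)=\psi(b).$$
Then $\theta^*=0$. Write $b=z_0^\top\theta=d^{-1/2}\sum_m\eta_m$ and $A_{mj}=p_{mj}+\lambda S_{mj}$. We have
$$(d+1)\,\partial\mathcal L_j/\partial\eta_m=A_{mj}\eta_m+S_{mj}+p_{0j}\psi(b)/\sqrt d.\tag{A.3}$$
Without the last term, the iterates would be
$$\zeta_m^{(t)}=-\frac{S_{mN}}{A_{mN}}+E_m^t\Big(\frac{S_{mN}}{A_{mN}}-\frac{S_{m1}}{A_{m1}}\Big),\qquad E_m=1-\frac{A_{mN}}{A_{m1}}\prec r.$$

Regard $\zeta_m^{(t)}$ as a function of $\lambda$. At $\lambda=0$, given the labels, these variables are symmetric and independent over $m$. They are also $O_\prec(r)$. Conditioning on their absolute values shows that $d^{-1/2}\sum_m\zeta_m^{(t)}\prec r$ at $\lambda=0$.

Uniformly between $0$ and $\lambda$, we have $\partial_\lambda(-S_{mj}/A_{mj})=S_{mj}^2/A_{mj}^2$ and $\partial_\lambda E_m=S_{m1}+O_\prec(r_N+r^2)$. Up to $O_\prec(d^{-c}r^2)$, the derivative $\partial_\lambda\zeta_m^{(t)}$ is therefore $S_{m1}^2$ for $t=0$, $-S_{m1}^2$ for $t=1$, and $0$ for $t\ge2$. Since $\lambda\sqrt d\,r^2=2K$, Lemma E.4 gives
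$$d^{-1/2}\sum_m\zeta_m^{(t)}\ \xrightarrow{P}\ \begin{cases}2K,&t=0,\\-2K,&t=1,\\0,&t\ge2.\end{cases}$$

We now restore the last term of (A.3), writing $b_t=z_0^\top\tilde\theta^{(t)}$. The point with coordinates $\zeta_m^{(0)}-p_{01}K/(\sqrt dA_{m1})$ has $b=K+o_P(1)$, so $\psi(b)=K$ whp. By (A.3) it is stationary for the strictly convex function $\mathcal L_1$, and hence equals $\eta^{(0)}$.

While $|b_t|>K/2$, we have $\psi'(b_t)=0$, and so
$$\eta_m^{(t+1)}-\zeta_m^{(t+1)}=E_m(\eta_m^{(t)}-\zeta_m^{(t)})-\frac{p_{0N}K\operatorname{sign}(b_t)}{\sqrt d\,A_{m1}}.$$
Induction gives $b_0\to K$, $b_1\to-3K$, and $b_t\to(-1)^tK$ for $t\ge2$, in probability. The iteration thus oscillates, and $T\ge\sqrt N|b_\tau|/d\ge d^c$ whp.

For the quantile, $\|\bar\delta\|\prec r_N+r^\tau+d^{-1/2}\prec d^{-1/2}$ and $\tilde\Theta=H_1^{-1}$ whp. Take $\mu=H\bar\delta+\psi(b_{\tau-1})z_0/(d+1)$. Then
$$\mathbf g_j-s_j-\mu=(H_j-H)\bar\delta+\frac{p_{0j}-1}{d+1}\psi(b_{\tau-1})z_0,$$
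whose norm is $O_\prec(n^{-1/2})$. Lemmas D.3 and B.3(b) give $c_W(\alpha)\prec1$.

*Case (iii).* Take logistic regression with $\theta^*=(1,0,\dots,0)^\top$. Put $\pi(b)=1/(1+e^{-b})$, $\xi=\pi(1)-y$ and $f(b)=\pi(1+b)-\pi(1)$. Then
$$\Phi_{mj}(b)=p_{mj}f(b)+S_{mj},\qquad\hat\eta_m=f^{-1}(-S_{mN}/p_{mN}).$$
Expand $f^{-1}$ to second order and average over $m$. Conditioning on the labels shows that the linear term is $O_P(N^{-1/2})=o_P(r_N^2)$. By Lemma E.4, the quadratic term is $\{c_*+o_P(1)\}r_N^2$, where $c_*\ne0$ because $\pi''(1)\ne0$. The remainder is $O_\prec(r_N^3)$.

By (A.2), $v_{m,t}\prec r^{t+1}$, and $\sqrt Nr^{\tau+1}\prec1$ by hypothesis. Hence $T\ge cd/\sqrt N\ge d^{c}$ whp.

For the quantile, write
$$\tilde\Theta(\mathbf g_j-\bar{\mathbf g})=\frac1d\sum_mz_m\chi_{mj}(\eta_m^{(\tau-1)}),\qquad\chi_{mj}=\frac{\Phi_{mj}-\Phi_{mN}}{\Phi_{m1}'}.$$
On $[-1,1]$ we have $\chi_{mj}'\prec r$. Replacing $\eta_m^{(\tau-1)}$ by $\hat\eta_m$ thus costs $O_\prec(r^{\tau+1})\prec n^{-1/2}$ in each coordinate. Next,
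$$\chi_{mj}(\hat\eta_m)=\frac{S_{mj}-p_{mj}S_{mN}/p_{mN}}{p_{m1}f'(\hat\eta_m)}.$$
Condition on all labels and all totals $S_{mN}$. The denominators are then fixed, and whp bounded below. The numerators are independent over $m$. Each is $d/n$ times a centered sum of $np_{mj}/d$ draws without replacement.

By Theorem 4 of Hoeffding (1963), the moment generating function of such a sum is at most that for draws with replacement. So each numerator is sub-Gaussian with parameter $Cr$. Therefore
$$\|\tilde\Theta(\mathbf g_j-\bar{\mathbf g})\|_\infty\prec r/\sqrt d=n^{-1/2}.$$
With $\mu=\bar{\mathbf g}$, this and (E.1) give $D\prec1$. Lemma B.3(b) gives $c_W(\alpha)\prec1$. ∎

## B Lemmas on Bounding Bootstrap Errors

These lemmas hold in each of our three settings: (A1)–(A2), (B1)–(B3), or (S) with (B3).

We have $\|G\|_\infty=O_P(\sqrt{\log d})$, and $F$ is $C\sqrt{\log d}$-Lipschitz by Lemma E.1(b). Thus $\approx$ and $\approx_\epsilon$ are preserved by additive errors $o_P(1/\sqrt{\log d})$ and by factors $1+o_P(1/\log d)$.

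Define weights $\tilde w\in\mathbb R^N$ and a dimension $\nu$ as follows.

- For `k-grad` with $k\ge2$, set $\tilde w_i=(\epsilon_j-\bar\epsilon)/\sqrt N$ on $I_j$, and $\nu=k-1$.
- For `n+k-1-grad`, set $\nu=n+k-1$. Put $\tilde w_i=\epsilon_{i1}/\sqrt\nu$ on $I_1$, and $\tilde w_i=\epsilon_j/\sqrt{n\nu}$ on $I_j$ for $j\ge2$.

Let
$$R=\|\tilde w\|,\qquad w=\tilde w/R,\qquad Y=\Big\|\sum_iw_i\mathbf h_i\Big\|_\infty .$$
The vector $w$ is independent of $R$ and uniform on the unit sphere of a $\nu$-dimensional subspace. It satisfies $\|w\|_\infty\prec n^{-1/2}$. The law of $R^2$ is $\chi^2_{k-1}/k$ or $\chi^2_\nu/\nu$ respectively, so $R-1=O_P(\nu^{-1/2})$. The normalized `k-grad` statistic is $\overline W/R$.

**Lemma B.1.** *We have $\sqrt N\|u_N\|_\infty\approx F$ and $Y\approx F$. If $\nu\to\infty$, then $Y\approx_\epsilon F$.*

**Proof.** Each coordinate of $\mathbf h_i$ has variance in $[c,C]$. It either has bounded sub-exponential norm or is bounded by $C\sqrt d$. For a fixed unit vector $w$, Lemma E.1(a) thus applies to the vectors $w_i\mathbf h_i$, with $\varsigma=C\sqrt d\|w\|_\infty$. This is $O_\prec(r)$ for constant weights and for our random weights, which proves the first two claims.

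Let $w'$ be an independent copy of $w$, and compute $Y'$ from $w'$ and the same data. Given $(w,w')$, apply Lemma E.1(a) in $\mathbb R^{2d}$ to $(w_i\mathbf h_i,w_i'\mathbf h_i)$. The approximating Gaussian pair has marginal covariances $\Omega$ and cross-covariance $(w^\top w')\Omega$. Since $\mathbb E(w^\top w')^2=1/\nu$, Lemma E.1(d) gives, uniformly in $t$,
$$\mathbb E\big[P_\epsilon(Y\le t)^2\big]=P(Y\le t,\,Y'\le t)=F(t)^2+O(\nu^{-1/2})+o(1).$$
Hence $\sup_t\mathbb E\{P_\epsilon(Y\le t)-F(t)\}^2\to0$. Apply this on a finite grid of quantiles of $F$. Monotonicity and refinement of the grid give uniformity in $t$. ∎

**Lemma B.2.** *For $W=\overline W$ or $\widetilde W$, we have $|W-RY|\prec D+D'+n^{-1/2}$.*

**Proof.** Subtract $\sum_i\tilde w_i\Theta x_ig_i'$, whose sup-norm is $RY$, from the vector defining $W$. Given the data, the difference is centered Gaussian. It suffices to bound its coordinate variances. Let $\bar D=k^{-1}\sum_jD_j$.

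For `k-grad`, the difference is $k^{-1/2}\sum_j\epsilon_j(D_j-\bar D)$, with variances at most $D^2$.

For `n+k-1-grad`, use
$$\sqrt n\{\tilde\Theta(\mathbf g_j-\bar{\mathbf g})-\Theta s_j\}=D_j-\bar D+\sqrt n\,u_N.$$
The variances are at most $D'^2+2D^2+2N\|u_N\|_\infty^2/\nu$. The last term is $O_\prec(1/n)$ by (E.1). ∎

**Lemma B.3.**

*(a) Suppose $D+D'\prec d^{-c}$. Then $W\approx_\epsilon F$ for each method, under its condition on $k$ in conclusions 1–3 of Theorem 3.1. If also $T\approx F$ and $\hat T\approx F$, the method is valid.*

*(b) Suppose $D+D'\prec b$ for a deterministic sequence $b\ge1$. Then $c_W(\alpha)\prec b$ for $W=\overline W,\widetilde W$ and each fixed $\alpha$.*

**Proof.** (a) If $\nu\gg\log^2d$, then $R=1+o_P(1/\log d)$, and Lemmas B.1 and B.2 give $W\approx_\epsilon F$. If only $k\to\infty$, they give $|\overline W/R-Y|\prec d^{-c}$, and hence $\overline W/R\approx_\epsilon F$.

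Choose $\kappa_d\to0$ with $\sup_t|P_\epsilon(W\le t)-F(t)|<\kappa_d$ whp. On this event, for all $\alpha$,
$$F^{-1}(\alpha-\kappa_d)\le c_W(\alpha)\le F^{-1}(\alpha+\kappa_d),$$
where a bound is infinite if its argument is outside $(0,1)$. These bounds are deterministic, so validity follows.

(b) By Lemmas B.1 and B.2, $W\prec b$; this is trivial for `k-grad` with $k=1$. Markov's inequality gives $P_\epsilon(W>d^\kappa b)\to0$ in probability for every $\kappa>0$. ∎

## C Lemmas on Bounding Bahadur Representation Errors

**Lemma C.1 (linear model).** *Let $X$ be the pooled design matrix, $\mathbf e$ the noise vector, and $M=I-\hat\Sigma_1^{-1}\hat\Sigma_N$. There are $X$-measurable matrices $B_1,B_N$ with*
$$\hat\delta=B_N\mathbf e,\qquad\tilde\theta^{(t)}-\hat\theta=M^t(B_1-B_N)\mathbf e,\qquad(B_1-B_N)B_N^\top=0.$$
*The conditional covariance of $\sqrt N(\tilde\theta^{(\tau)}-\hat\theta)$ given $X$ is $\sigma^2\Gamma$, where*
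$$\Gamma=M^\tau(k\hat\Sigma_1^{-1}-\hat\Sigma_N^{-1})(M^\tau)^\top .$$
*Whp, $\|M\|\le Cr$, $\|B_j\|\le Cn_j^{-1/2}$ and $\|\Gamma\|\le C\omega$. Under (3.1), $T\approx F$ and $\hat T\approx F$.*

**Proof.** For $j\in\{1,N\}$, let the $i$th column of $B_j$ be $\hat\Sigma_j^{-1}x_i1\{i\in I_j\}/n_j$. Then $\tilde\theta^{(0)}-\theta^*=B_1\mathbf e$, and each Newton step multiplies $\tilde\theta^{(t)}-\hat\theta$ by $M$. Direct multiplication gives
$$B_1B_1^\top=\hat\Sigma_1^{-1}/n,\qquad B_1B_N^\top=B_NB_N^\top=\hat\Sigma_N^{-1}/N.$$
This proves the identities. The norm bounds follow from Lemma E.2.

Assume (3.1) and condition on $X$. Whp, the columns of $\sqrt N\{B_N+M^\tau(B_1-B_N)\}$ have norm at most $C(r_N+r\sqrt\omega)\le Cr$, and its rows have bounded norm. So Lemma E.1(a) applies to $\sqrt N(\tilde\theta^{(\tau)}-\theta^*)$, with $\varsigma=Cr$.

The conditional covariance is $\sigma^2(\hat\Sigma_N^{-1}+\Gamma)$. Whp it lies between $\{1\pm C(r_N+\omega)\}\Omega$ in the positive semidefinite order. Since $(r_N+\omega)\log d\to0$, Lemma E.1(c) gives $T\approx F$. The same argument without $\Gamma$ gives $\hat T\approx F$. ∎

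In the next two lemmas, $\beta$, $|\cdot|_\star$ and $Q$ are as in Lemma E.3. We assume $\gamma_n>1+\beta/2$, which is the condition on $\gamma_n$ in Theorem 3.4.

**Lemma C.2 (GLM).** *For $j\in\{1,N\}$, the function $\mathcal L_j$ whp has a unique minimizer $\hat\theta_j$, and $\|\hat\theta_j-\theta^*-u_j\|\prec r_j^2$.*

**Proof.** Take any $\kappa>0$ so small that $d^{\beta/2+2\kappa}r^2\to0$. On the ball $\|v\|\le d^\kappa r_j^2$, (E.2) gives $|u_j+v|_\star\prec d^{-c}$. By (E.2) and (E.5),
$$\|\nabla\mathcal L_j(\theta^*+u_j+v)-Hv\|\prec r_j\|u_j+v\|+Q(u_j)+Q(v)\prec r_j^2+d^{\beta/2+2\kappa}r_j^4\prec r_j^2 .$$
So whp $v^\top\nabla\mathcal L_j(\theta^*+u_j+v)>0$ on the whole boundary of the ball. By convexity, the global minimum is attained inside. By (E.3) the Hessian is positive definite there, so the minimizer is unique. ∎

**Lemma C.3 (CSL iterates).** *Assume also $\gamma_n+\gamma_k>2$. Put $v_t=\tilde\theta^{(t)}-\hat\theta$ and $\mathcal E_t=r\|v_t\|+Q(v_t)$. Define*
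$$a_1=2\rho,\qquad a_{t+1}=a_t+\min\{\rho,\ a_t-\beta\}.$$
*Then $\|\hat\delta\|+|\hat\delta|_\star\prec r_N$, and for each fixed $t\ge0$,*
$$\|v_{t+1}\|\prec\mathcal E_t\prec d^{-a_{t+1}/2}.$$

**Proof.** Lemma C.2 and (E.2) give $\|\hat\delta\|+|\hat\delta|_\star\prec r_N+\sqrt d\,r_N^2\prec r_N$. Since $\nabla\mathcal L_N(\hat\theta)=0$,
$$v_{t+1}=\nabla^2\mathcal L_1(\hat\theta+v_t)^{-1}\Big\{\nabla^2\mathcal L_1(\hat\theta+v_t)-\int_0^1\nabla^2\mathcal L_N(\hat\theta+sv_t)\,ds\Big\}v_t .$$
By (E.3) and (E.4), $\|v_{t+1}\|\prec\mathcal E_t$ whenever $|v_t|_\star\prec d^{-c}$.

For $t=0$, Lemma C.2 gives $\|v_0-u_1+u_N\|\prec r^2$. Hence $|v_0|_\star\prec r+d^{\beta/2}r^2\prec d^{-c}$, and $\mathcal E_0\prec r^2+d^{\beta/2}r^4\prec d^{-a_1/2}$.

For $t\ge1$, suppose $\|v_t\|\prec d^{-a_t/2}$. As $a_t\ge a_1>\beta$, we get $|v_t|_\star\prec d^{(\beta-a_t)/2}\le d^{-c}$. Therefore
$$\mathcal E_t\prec d^{-(a_t+\rho)/2}+d^{-(2a_t-\beta)/2}\prec d^{-a_{t+1}/2},$$
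which completes the induction. ∎

## D Lemmas on Bounding Variance Estimation Errors

By Cauchy–Schwarz and Lemma E.2, whp the following holds for all $j$ and all real numbers $c_i$:
$$\Big\|\frac1{n_j}\sum_{i\in I_j}c_ix_i\Big\|\le C\Big(\frac1{n_j}\sum_{i\in I_j}c_i^2\Big)^{1/2}.\tag{D.1}$$

**Lemma D.1.** *If $\|\tilde\Theta\|\le C$ whp, then*
$$D'\prec\max_{i\le N}|g'(y_i,x_i^\top\bar\theta)-g_i'|+\|\tilde\Theta-\Theta\|+r_N.$$

**Proof.** Put $c_i=g'(y_i,x_i^\top\bar\theta)-g_i'$. The $i$th vector in the definition of $D'$ is
$$c_i\tilde\Theta x_i+g_i'(\tilde\Theta-\Theta)x_i-\tilde\Theta\bar{\mathbf g}.$$
For the first two terms, use $\|\hat\Sigma_1\|\le C$ and $g_i'\prec1$. For the third, (D.1) gives $\|\bar{\mathbf g}\|\le\|s_N\|+C\max_i|c_i|$. ∎

**Lemma D.2 (linear model).** *With $\mu=\Sigma\bar\delta$, we have $D+D'\prec r$ for every $\tau\ge1$, whether or not (3.1) holds.*

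**Proof.** Here $\tilde\Theta=\hat\Sigma_1^{-1}$ and
$$D_j=\sqrt n(\tilde\Theta-\Theta)s_j+\sqrt n\,\tilde\Theta(\hat\Sigma_j-\Sigma)\bar\delta .$$
By Lemmas C.1 and E.2, both $s_j$ and $\bar\delta$ are images of $\mathbf e$ under $X$-measurable matrices of norm at most $C/\sqrt n$ whp. So each coordinate of each $D_j$, and each $x_i^\top\bar\delta$, has the form $a^\top\mathbf e$, with $a$ determined by $X$ and $\|a\|\le Cr$. Sub-Gaussian tails and a union bound make all of them $O_\prec(r)$. This bounds $D$, and Lemma D.1 bounds $D'$. ∎

**Lemma D.3 (GLM).** *Suppose that whp $\|\tilde\Theta\|\le C$ and $|g''(y_i,x_i^\top\bar\theta)-g''(y_i,x_i^\top\theta^*)|\le|x_i^\top\bar\delta|$ for all $i\in I_1$. Then*
$$D\prec r+\frac d{\sqrt N}+\sqrt d\,\|\bar\delta\|+\sqrt n\max_{j\le k}\|\mathbf g_j-s_j-\mu\|.$$

**Proof.** We have $D_j=\sqrt n\tilde\Theta(\mathbf g_j-s_j-\mu)+\sqrt n(\tilde\Theta-\Theta)s_j$, so only the second term needs attention. Put $\tilde H=\nabla^2\mathcal L_1(\bar\theta)$. By (D.1), for all $v$,
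$$\|(\tilde H-H_1)v\|\le C\|\bar\delta\|\max_{i\in I_1}|x_i^\top v|.\tag{D.2}$$

For $j\ge2$, write
$$(\tilde\Theta-\Theta)s_j=\tilde\Theta(H_1-\tilde H)H_1^{-1}s_j+(H_1^{-1}-\Theta)s_j .$$
The score $s_j$ is independent of the master's data. So Lemma E.2 gives $\max_{i\in I_1}|x_i^\top H_1^{-1}s_j|\prec r$ and $\|(H_1^{-1}-\Theta)s_j\|_\infty\prec r/\sqrt n$. With (D.2),
$$\sqrt n\|(\tilde\Theta-\Theta)s_j\|_\infty\prec\sqrt d\|\bar\delta\|+r.$$

For $j=1$, write $(\tilde\Theta-\Theta)s_1=\tilde\Theta\{(\tilde H-H_1)+(H_1-H)\}u_1$. By (D.2) and Lemma E.2,
$$\sqrt n\|(\tilde\Theta-\Theta)s_1\|\prec\sqrt d\|\bar\delta\|+d/\sqrt n.$$
This single term enters $D$ with weight $k^{-1/2}$, which produces $d/\sqrt N$. ∎

## E Technical Lemmas

**Lemma E.1 (published results).**

*(a) (Chernozhukov et al., 2017, Proposition 2.1, rescaled.) Let $\zeta_1,\dots,\zeta_N$ be independent centered vectors in $\mathbb R^p$, with $p\ge3$ and $N\ge4$. Let $\varsigma\ge N^{-1/2}$. Suppose that, for all $i$, $l$ and $q=1,2$,*
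$$\sum_i\mathbb E\zeta_{il}^2\ge c,\qquad\sum_i\mathbb E|\zeta_{il}|^{2+q}\le\varsigma^q,\qquad\mathbb E\exp(|\zeta_{il}|/\varsigma)\le2.$$
*Then, on every hyperrectangle, the law of $\sum_i\zeta_i$ differs from the centered Gaussian law with the same covariance by at most $C\{\varsigma^2\log^7(pN)\}^{1/6}$.*

*(b) (Nazarov's inequality; ibid., Lemma A.1.) Let $G\in\mathbb R^p$ be centered Gaussian with variances at least $c$. Then $P(G\le a+t\mathbf 1)-P(G\le a)\le Ct\sqrt{\log p}$ for all $a\in\mathbb R^p$ and $t>0$.*

*(c) (Anderson, 1955.) If $\Omega_1\preceq\Omega_2$, every symmetric convex set has at least as much mass under $\mathcal N(0,\Omega_1)$ as under $\mathcal N(0,\Omega_2)$.*

*(d) (Gebelein, 1941, in its vector form given by the Hermite expansion.) Let $G,G'\sim\mathcal N(0,\Omega)$ be jointly Gaussian with cross-covariance $\varrho\Omega$. Then $|\operatorname{cov}\{\varphi(G),\varphi(G')\}|\le|\varrho|\operatorname{var}\varphi(G)$ for bounded measurable $\varphi$.*

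**Lemma E.2 (concentration).** *In each of the three settings, whp $\|\hat\Sigma_j\|\le C$ and $\|x_i\|\le C\sqrt d$. Also $g_i'\prec1$ and $\|H_j-H\|\prec r_j$. In the linear model, $\|H_j-H\|\le Cr_j$ whp.*

*For polynomially many vectors $v$, each independent of $s_j$, we have $v^\top s_j\prec\|v\|/\sqrt{n_j}$. Finally,*
$$\|u_j\|_\infty\prec n_j^{-1/2},\qquad\|s_j\|+\|u_j\|+\max_{i\le N}|x_i^\top u_j|\prec r_j.\tag{E.1}$$

**Proof.** Every failure probability below decays faster than any power of $d$, so union bounds over $i$, $j$ and $v$ are allowed.

Under (B2), the matrix summands have norm and variance at most $Cd$. The matrix bounds follow from the matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2).

Under (A1), the vectors $x_i$ and $g''(y_i,x_i^\top\theta^*)^{1/2}x_i$ are sub-Gaussian. Their sample second moment matrices have error at most $Cr_j$ with probability $1-2e^{-d}$ (Vershynin, 2012, Remark 5.40). The bounds on $\|x_i\|$ and $g_i'$ follow from boundedness or sub-Gaussian tails.

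The variable $g_i'v^\top x_i$ is centered, with variance at most $C\|v\|^2$. It is either bounded by $C\sqrt d\|v\|$ or has sub-exponential norm at most $C\|v\|$. As $d\le n$, Bernstein's inequality bounds $v^\top s_j$. This also gives the bounds on $\|u_j\|_\infty$, $\|u_j\|$ and $\|s_j\|$.

In $x_i^\top u_j$, observation $i$ itself contributes $O_\prec(d/n_j)$. The other summands are independent of $x_i$, so the preceding argument applies to them with $v=\Theta x_i$. ∎

**Lemma E.3 (curvature in GLMs).** *Under (B1)–(B3), put*
$$\beta=1,\qquad|v|_\star=\max_{i\le N}|x_i^\top v|,\qquad Q(v)=\max_j\Big\{\frac1{n_j}\sum_{i\in I_j}(x_i^\top v)^4\Big\}^{1/2}.$$
*Under (S) and (B3), put $\beta=0$, $|v|_\star=\|v\|$, $Q(v)=\|v\|^2$ and $\Delta=1$. In both cases $Q(u+v)\le2Q(u)+2Q(v)$, and whp*
$$Q(v)\le C|v|_\star\|v\|,\qquad|v|_\star\le Cd^{\beta/2}\|v\|;\qquad\text{also }\ |u_j|_\star\prec r_j.\tag{E.2}$$
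*Uniformly over $s\in[0,1]$ and $|\delta|_\star+|v|_\star\le\Delta$,*
$$\|\nabla^2\mathcal L_j(\theta^*+\delta)-H\|\prec r_j+|\delta|_\star,\tag{E.3}$$
$$\|\{\nabla^2\mathcal L_j(\theta^*+\delta+sv)-H\}v\|\prec(r_j+|\delta|_\star)\|v\|+Q(v),\tag{E.4}$$
$$\|\nabla\mathcal L_j(\theta^*+v)-s_j-Hv\|\prec r_j\|v\|+Q(v).\tag{E.5}$$

**Proof.** The function $\sqrt Q$ is a seminorm, and (E.2) follows from Lemma E.2. Integrating (E.4) over $s$ at $\delta=0$ gives (E.5).

Under (B1), moving from $\theta^*$ to $\theta^*+\delta+sv$ changes the $i$th Hessian weight by at most $|x_i^\top\delta|+|x_i^\top v|$. Then (E.3) follows from Lemma E.2, and (E.4) follows from (D.1).

Under (S), (E.4) follows from (E.3). To prove (E.3), we separate large and small inner products, as is usual in covariance estimation (Adamczak et al., 2010). For a unit vector $v$ and a set $B\subset I_N$,
$$\mathbb E\exp\Big\{\sum_{i\in B}(v^\top x_i)^2/L^2\Big\}\le C^{|B|}.$$
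Apply Markov's inequality, with a union bound over a $1/4$-net of at most $9^d$ points and the at most $N^{|B|}$ sets of each size. For some constant $C_0$, whp
$$\Big\|\sum_{i\in B}x_ix_i^\top\Big\|\le C_0(d+|B|\log N)\quad\text{for all }B.$$
For $B=\{i\in I_j:(x_i^\top\delta)^2>2C_0\|\delta\|^2\log N\}$, this forces $|B|\log N\le d$. Use the boundedness of $g''$ on $B$ and its Lipschitz property off $B$. We obtain
$$\|\nabla^2\mathcal L_j(\theta^*+\delta)-H_j\|\le C\big(r_j^2+\|\delta\|\sqrt{\log N}\big),$$
which gives (E.3). ∎

**Lemma E.4 (label counts).** *Let $J_i$ be i.i.d. uniform on $d'\in\{d,d+1\}$ labels that include $1,\dots,d$. Let $\xi_i$ be i.i.d. and independent of the labels, with a fixed bounded centered law of variance $\sigma_\xi^2$. Put*
$$p_{mj}=\frac{d'}{n_j}\sum_{i\in I_j}1\{J_i=m\},\qquad S_{mj}=\frac{d'}{n_j}\sum_{i\in I_j}\xi_i1\{J_i=m\}.$$
*Then $|p_{mj}-1|+|S_{mj}|\prec r_j$. For $j\in\{1,N\}$ and any continuous $\Psi$ of polynomial growth,*
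$$\frac1d\sum_{m=1}^d\Psi\Big(\frac{p_{mj}-1}{r_j},\frac{S_{mj}}{r_j}\Big)\ \xrightarrow{P}\ \mathbb E\Psi(U_1,\sigma_\xi U_2),$$
*where $U_1,U_2$ are independent standard normals.*

**Proof.** Each normalized variable is a sum of independent centered terms of size $O(r_j)=o(1)$, with bounded total variance. Bernstein's inequality gives uniformly sub-exponential tails, and hence the first claim.

For two distinct labels, the covariance matrix of the four normalized variables tends to $\operatorname{diag}(1,\sigma_\xi^2,1,\sigma_\xi^2)$. The Lindeberg theorem gives joint asymptotic normality, and the tail bound gives uniform integrability. Since the labels are exchangeable, the average has the stated limiting mean and vanishing variance. ∎
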